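\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\rv}{\mathrm{RV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Limits of positivisation with mixture importance samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

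\begin{abstract}
Positivisation gives the positive and negative parts of an integrand their
own importance samplers. Applied to an estimating equation, it removes the
variance floor of self-normalized importance sampling, if good enough
samplers are available. This paper asks when mixtures can supply them.
Suppose that the target has independent coordinates and that the standard
deviation of the integrand is comparable to its mean absolute deviation.
If mixtures of $K$ product densities bring the variance to a small fixed
fraction of the floor, then the sign of the centered integrand can be
predicted, with small weighted error, by a sequential rule that reads
$O(\log^3K)$ coordinates on average. Failed tests of the form $x_i\in B$ are
not counted as readings. The bound does not depend on the dimension and needs
no smoothness. For Gaussian targets, Lipschitz integrands and Gaussian
mixtures with arbitrary covariances, $O(\log^7K)$ linear measurements
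suffice. A converse holds for events of moderate probability on finite
alphabets. For a sum of $d$ IID terms with finite variance, mixtures of
$e^{o(d)}$ products reach about $0.265$ times the floor as $d\to\infty$, and no
less. With $e^{Rd}$ components there is a lower bound from rate-distortion
theory, which is exact in the Gaussian case. When the terms are nonnegative,
estimating numerator and denominator separately has zero variance with $d+1$
components.
\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) estimates $\mu_0=\e_p(f(\bsx))$
when the density $p$ is known only up to a constant. No choice of sampler
takes its asymptotic variance below $\tau^2$, where
$\tau=\e_p(|f(\bsx)-\mu_0|)$ \citep{hest:1988}.

There are two known ways under this floor. One uses different samplers for the
numerator and denominator of the ratio
\citep{lamb:etal:2018,goli:wood:rain:2019,rain:etal:2020}, and it needs a
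sampler close to $p$. The other is the EE-SNIS method of \cite{owen:2025},
which applies the positivisation of \cite{owen:zhou:2000} to an estimating
equation. It needs samplers nearly proportional to $(f-\mu_0)_+p$ and
$(f-\mu_0)_-p$. \cite{owen:2025} leaves open which approach is better,
noting that the answer depends on $p$, on $f$ and on the family of samplers.

Adaptive importance sampling very often draws its samplers from a family of
mixtures \citep{buga:etal:2017}. With enough components a mixture can
approximate any density. The question is how many components positivisation
needs, and which property of $f$ decides that number.

This paper shows that the number is governed by how hard it is to find the
sign of $f(\bsx)-\mu_0$. Let $p$ be a product density and let
$\var_p(f)/\tau^2$ be bounded. If two mixtures of $K$ product densities give
EE-SNIS a small variance, then a decision rule can predict that sign after
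reading about $\log^3K$ coordinates of $\bsx$. Nothing else is assumed about
$f$. There is a similar result for Gaussian $p$, Lipschitz $f$ and general
Gaussian mixtures, with linear measurements in place of coordinates. In these
settings, unless the sign is such a simple function of $\bsx$, EE-SNIS with
polynomially many components has a floor of its own. The bounds apply to the
best mixtures that exist, so no way of fitting them can avoid this floor.

The proofs use the fact that the two samplers must nearly avoid each other.
Each mixture can be produced by randomly modifying a draw from $p$. If both
modifications are applied, then the one applied last decides the sign, so the
two cannot commute. Mixture modifications do nearly commute unless some
coordinate or direction matters to many components, and that is where the
decision rule looks next.

Section~\ref{sec:notation} defines the estimate, the mixture families and the
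decision rules. Section~\ref{sec:rules} proves the two results above, and a
converse for events on finite alphabets. Section~\ref{sec:sums} treats sums of
$d$ IID terms, where the new floor can be computed. It is about $0.265\,\tau^2$
for mixtures of $e^{o(d)}$ products, and two components per sampler already
attain it. Section~\ref{sec:references} shows that EE-SNIS and the ratio
methods can each need exponentially more components than the other, and it
describes earlier work. Section~\ref{sec:conclusions} has conclusions.

\section{Notation}\label{sec:notation}

The point $\bsx=(x_1,\dots,x_d)$ has real or finite-valued coordinates, and
densities are with respect to the corresponding product measure. We write
$q(\psi)$ for $\int\psi q$, and we assume that $0<\var_p(f)<\infty$. The letters
$c$ and $C$ denote positive absolute constants that may change from line to line.

The squared Hellinger distance is $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, and
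$\int\sqrt{qq'}=1-H^2/2$ is the affinity. We use three standard facts: total
variation distance is at most $H$, $H^2$ is at most the Kullback--Leibler
divergence $\kl$, and $H^2$ is subadditive over product measures.

\subsection{Positivised estimates}

Let $p_u$ be proportional to $p$. EE-SNIS takes independent IID samples
$\bsx_{i\pm}$ from two densities $q_\pm$ and solves
$$
\frac1{n_+}\sum_{i=1}^{n_+}\frac{(f(\bsx_{i+})-\mu)_+p_u(\bsx_{i+})}{q_+(\bsx_{i+})}
=\frac1{n_-}\sum_{i=1}^{n_-}\frac{(f(\bsx_{i-})-\mu)_-p_u(\bsx_{i-})}{q_-(\bsx_{i-})}
$$
for $\mu$. The zero variance samplers are
\begin{align}\label{eq:targets}
\pi_\pm=2(f-\mu_0)_\pm\,p/\tau.
\end{align}
Put $\chi^2(\pi,q)=\int(\pi-q)^2/q=\int\pi^2/q-1$ and
$\chi_\pm^2=\chi^2(\pi_\pm,q_\pm)$. With the best split of $n=n_++n_-$, the
asymptotic variance from \cite{owen:2025} is $\tau^2\,\rv/n$, where
$$
\rv=(\chi_++\chi_-)^2/4.
$$
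Thus $\rv$ is the variance relative to the SNIS floor, and
$\chi_+^2+\chi_-^2\le4\rv$. That limit theorem also has a support condition on
$q_\pm$. Our lower bounds do not use it, and our constructions satisfy it.

\subsection{Mixture samplers}

Let $\cp_K$ be the set of mixtures $\sum_{j=1}^Kw_jq_j$ in which each component
is a product, $q_j(\bsx)=\prod_iq_{ji}(x_i)$. The factors $q_{ji}$ are arbitrary.
This family includes mixtures of coordinatewise exponential tilts of a product
density, product kernel estimates, and histograms on boxes. Let $\cg_K$ be the
set of mixtures of $K$ Gaussian densities with any means and any nonsingular
covariance matrices.

When $p$ is a product density, conditioning $q\in\cp_K$ on $\{p>0\}$ keeps it in
$\cp_K$ and does not raise $\chi^2$. We may therefore take $p$ to be positive
on the whole space.

\subsection{Decision rules}

A \emph{coordinate rule} makes a sequence of probes, each chosen using the
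earlier answers. A probe names an unread coordinate $i$ and a set $B$. If
$x_i\in B$, then the rule reads the value of $x_i$. Otherwise it learns only that
$x_i\notin B$. The rule must stop with probability one, and its \emph{cost} is
the expected number of coordinates that it reads when $\bsx\sim p$.

Failed probes are free for a reason. For product $p$, the event
$\{\max_ix_i>t\}$ and its complement both have conditional densities in $\cp_d$.
An ordinary decision tree may have to inspect most coordinates to decide this
event, while a coordinate rule decides it at cost at most one. For fair bits the
distinction is minor, because every informative probe succeeds with probability
at least $1/2$.

A \emph{linear rule} measures $u_1^\tran\bsx,u_2^\tran\bsx,\dots$ for orthonormal
vectors, each chosen using the earlier answers. Its cost is the expected number
of measurements when $\bsx\sim p$.

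Either kind of rule ends by guessing $+$ or $-$. Its error is
$$
\err=\pi_+(\text{guess is }-)+\pi_-(\text{guess is }+).
$$
For the densities~\eqref{eq:targets} this equals
$2\e_p(|f-\mu_0|1_{\text{wrong sign}})/\tau$. A rule that ignores $\bsx$ has
$\err=1$.

\section{Properties of low variance mixtures}\label{sec:rules}

In this section $\pi_\pm$ can be any two densities with $\pi_+\pi_-=0$. Let
$$
r=\int(\pi_+^2+\pi_-^2)/p,
$$
which we assume to be finite. Then $r\ge4$ by the Cauchy--Schwarz inequality.
For~\eqref{eq:targets}, $r=4\var_p(f)/\tau^2$. We suppose that $q_\pm$ are
mixtures of $K$ components each, with
\begin{align}\label{eq:hyp}
\chi_+^2+\chi_-^2\le\epsilon,\qquad 0<\epsilon\le1/r.
\end{align}
Define
$$
L_\pm=q_\pm/p,\qquad\eta=\sqrt\epsilon,\qquad M=\sqrt{r/\epsilon},\qquad
k=\log(KM/\epsilon).
$$
Because $4\le M\le1/\epsilon$, we have $\log K+2\le k\le2\log(K/\epsilon)$.

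Wherever $q>2\pi$ we have $q\le4(\pi-q)^2/q$. It follows that
\begin{align}\label{eq:transfer}
q_\pm(\psi)\le2\pi_\pm(\psi)+4\chi_\pm^2\quad\text{for }0\le\psi\le1.
\end{align}
If $q\le2\pi$ and $q/p>M$, then $\pi/p>M/2$. So the same argument and Markov's
inequality give
\begin{align}\label{eq:tail}
q_+(L_+>M)+q_-(L_->M)\le4\epsilon+4r/M\le C\sqrt{r\epsilon}.
\end{align}

Given a rule, let $T_t$ be its history after $t$ steps and $T$ its final
history. Superscripts denote conditional distributions, as in $p^T$ and $q_j^T$.
Put $\lambda_t^\pm=\e_p(L_\pm\mid T_t)$ and $\lambda^\pm=\e_p(L_\pm\mid T)$. A
history is \emph{undecided} if both of its likelihood ratios are at least $\eta$.
Our rules continue only from undecided histories, and they guess $+$ when
$\lambda^+\ge\lambda^-$. We write $\Pr_\pm$ for the joint distribution of the
component label $J$ and the point $\bsx$ under $q_\pm$. Posterior means are
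taken over $J$ given the history.

\subsection{Three general bounds}

The first bound says that the rule has found the sign once the two samplers can
be generated by nearly commuting Markov kernels.

\begin{proposition}\label{prop:commute}
Let $0\le\psi\le1$ satisfy $\pi_-(\psi)+\pi_+(1-\psi)\le4\epsilon$. For each
undecided $T$, let $N_\pm$ be Markov kernels with $p^TN_\pm=q_\pm^T$, and put
$$
e(T)=\bigl|(p^TN_+N_-)(\psi)-(p^TN_-N_+)(\psi)\bigr|.
$$
Put $e(T)=0$ for other $T$. Then
$\err^2\le C\sqrt{r\epsilon}+C\,\e_p\bigl(\min(\lambda^+,\lambda^-)e(T)\bigr)$.
\end{proposition}
\begin{proof}
Fix an undecided $T$. Since $\lambda^+q_+^T=L_+p^T$ and $L_+\le M+(L_+-M)_+$,
$$
\lambda^+(q_+^TN_-)(\psi)\le Mq_-^T(\psi)+\e_p\bigl((L_+-M)_+\mid T\bigr).
$$
In the same way,
$$
\lambda^-(q_-^TN_+)(1-\psi)\le Mq_+^T(1-\psi)+\e_p\bigl((L_--M)_+\mid T\bigr).
$$
By the definition of $e$,
$(q_+^TN_-)(\psi)+(q_-^TN_+)(1-\psi)\ge1-e(T)$.

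Let $m=\min(\lambda^+,\lambda^-)$ and
$\omega=\lambda^+\lambda^-/(1+\lambda^++\lambda^-)$. Then $\omega\le m$ and
$\omega/\lambda^\pm\le\min(1,\lambda^\mp)$. Multiply the two displays by
$\omega/\lambda^+$ and $\omega/\lambda^-$, add them, and average over undecided
$T$. The other histories have $\omega\le\eta$, so
$$
\e_p(\omega)\le\eta+M\bigl(q_-(\psi)+q_+(1-\psi)\bigr)
+\sum_\pm q_\pm(L_\pm>M)+\e_p(me).
$$
By~\eqref{eq:transfer} and~\eqref{eq:tail} this is at most
$C\sqrt{r\epsilon}+\e_p(me)$.

Next, $\omega\ge m^2/(1+2m)$, which is convex in $m$, and $\e_p(m)\le1$.
Therefore $\e_p(\omega)\ge\e_p(m)^2/3$. Finally, $\e_p(m)$ is the error of the
guess with $q_\pm$ in place of $\pi_\pm$, so
$\err\le\e_p(m)+(\chi_++\chi_-)/2\le\e_p(m)+\sqrt\epsilon$.
\end{proof}

The second bound limits how many informative steps a rule can take. Let
$I_t^\pm$ be the posterior mean, under $\Pr_\pm$ given $T_t$, of the squared
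Hellinger distance between the distributions of the next answer under
$q_J^{T_t}$ and under $p^{T_t}$. Set $I_t^\pm=0$ after the rule stops.

\begin{proposition}\label{prop:budget}
If a rule continues only from undecided histories, then
$\e_p\bigl(\sum_t(I_t^++I_t^-)\bigr)\le4k/\eta$.
\end{proposition}
\begin{proof}
Let $Q_J$, $Q$ and $P$ be the conditional distributions of the next answer under
$q_J$, $q_+$ and $p$. Then $H^2(Q_J,P)\le2\kl(Q_J\|Q)+2H^2(Q,P)$.

Sum the posterior means of $\kl(Q_J\|Q)$ over $t$. By the chain rule, the
expectation of this sum under $\Pr_+$ is the mutual information of $J$ and $T$,
which is at most $\log K$. Every step has $\lambda_t^+\ge\eta$, so the
expectation under $p$ is at most $\eta^{-1}\log K$.

Also $\e_p\bigl((\lambda_{t+1}^+)^{1/2}\mid T_t\bigr)=(\lambda_t^+)^{1/2}(1-H^2(Q,P)/2)$.
Telescoping gives $\e_p(\sum_tH^2(Q,P))\le2/\sqrt\eta$. Hence
$\e_p(\sum_tI_t^+)\le(2\log K+4)/\eta\le2k/\eta$, and $I^-_t$ is handled in the
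same way.
\end{proof}

The third bound removes components that are far from $p$. Call component $j$
\emph{distant} at $T$ if $\int\min(q_j^T,KMp^T)\le\eta$. Since
$\min(a,b)\le\sqrt{ab}$, a component that is not distant has
\begin{align}\label{eq:affinity}
\int\sqrt{q_j^Tp^T}\ge\eta/\sqrt{KM}=e^{-k/2}.
\end{align}

\begin{proposition}\label{prop:distant}
For any rule, including the one that takes no steps,
$\Pr_\pm(J\text{ is distant at }T)\le C\sqrt{r\epsilon}$.
\end{proposition}
\begin{proof}
Write $w_jq_j/p=b_j\ell_j$, where $b_j=w_j\e_p(q_j/p\mid T)$ and
$\ell_j=q_j^T/p^T$. On the set $\{L_+\le M\}$,
$$
b_j\ell_j\le\min(b_j\ell_j,M)\le(b_j+1/K)\min(\ell_j,KM).
$$
Condition on $T$ and sum over distant $j$. This shows that
$\Pr_+(J\text{ distant},\,L_+\le M)\le\eta\sum_j(w_j+1/K)=2\eta$. Now
apply~\eqref{eq:tail}. The proof for $\Pr_-$ is the same.
\end{proof}

Call a component \emph{flagged} if it is distant either before the first step or
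at $T$. In both theorems below we construct a rule and kernels for which
\begin{align}\label{eq:goal}
e(T)\le\Pr\nolimits_+(J\text{ flagged}\mid T)+\Pr\nolimits_-(J\text{ flagged}\mid T)+C\eta
\end{align}
at every undecided $T$. Because
$\e_p(\lambda^\pm\Pr_\pm(J\text{ flagged}\mid T))=\Pr_\pm(J\text{ flagged})$,
Propositions~\ref{prop:commute} and~\ref{prop:distant} then yield
$\err\le C(r\epsilon)^{1/4}$.

\subsection{Mixtures of products}

We need a kernel for a single coordinate. In the next proposition, integrals and
densities are with respect to a fixed probability distribution $P$. For a density
$\ell$ put
$$
\alpha=(1-\ell)_+,\quad\beta=(\ell-1)_+,\quad u=|\ell-1|,\quad v=|\sqrt\ell-1|,
$$
along with $\delta=\int\alpha=\int\beta$ and $h=\int v^2$. The kernel $N_\ell$
keeps a point $z$ with probability $1-\alpha(z)$, and otherwise replaces it by a
draw from $\beta/\delta$. It takes $P$ to $\ell P$. Finally, let
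$W=v^2+h\alpha/\delta$, so that $\int W=2h$. If $\delta=0$, then $N_\ell$ is the
identity and $W=0$. Primes denote the same quantities for a second density
$\ell'$.

\begin{proposition}\label{prop:onecoord}
For any set $B$,
$$
H^2(PN_{\ell'}N_\ell,\,PN_\ell N_{\ell'})\le C\int_{B^c}(Wu'+W'u)+C\int_B(u+u').
$$
\end{proposition}
\begin{proof}
We may assume that $\delta,\delta'>0$. The density of $PN_{\ell'}N_\ell$ is
$\rho=\ell'(1-\alpha)+\theta\beta$, where $\theta=\int\alpha\ell'/\delta$. Thus
$$
\rho=\rho_0-\alpha\beta'+(\theta-1)\beta,\quad\text{for}\quad
\rho_0=(1-\alpha)(1-\alpha')+\beta+\beta'.
$$
Since $\rho_0$ is symmetric in $\ell$ and $\ell'$, it is enough to bound the
integral of $\Delta=(\sqrt\rho-\sqrt{\rho_0})^2$. We use
$\Delta\le(\rho-\rho_0)^2/\rho_0$ and $\Delta\le|\rho-\rho_0|$.

Where $\beta=0$, we have $\Delta\le\alpha^2\beta'$ because $\rho_0\ge\beta'$.
Where $\beta>0$, we have $\alpha=0$ and $\rho_0=\ell'+\beta$. If $\theta\le2$, then
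on this set
$$
\Delta\le|\theta-1|\frac{\beta^2}{\ell'+\beta}\le8|\theta-1|v^2+4\alpha'^2\beta.
$$
The first term on the right covers $\ell'\ge1/2$ and the second covers
$\ell'<1/2$. If $\theta>2$, then
$$
\int_{\beta>0}\Delta\le(\theta-1)\delta\le2\int\alpha\beta'1_{\beta'>1/2},
$$
because $(\theta-1)\delta\le\int\alpha\beta'\le\delta/2+\int\alpha\beta'1_{\beta'>1/2}$
and $\delta\le(\theta-1)\delta$.

Now $|\theta-1|\le\int\alpha u'/\delta$, so in either case
$$
\int\Delta\le\int\Bigl(\alpha^2\beta'+4\alpha'^2\beta
+2\alpha\beta'1_{\beta'>1/2}+\frac{8h\alpha}{\delta}u'\Bigr).
$$
The integrand is at most $C(Wu'+W'u)$, since $\alpha\le2v$, $\alpha'\le2v'$ and
$\beta'1_{\beta'>1/2}\le10v'^2$. It is also at most $C(u+u')$, since
$\alpha,\alpha'\le1$ and $h\le2\delta$.
\end{proof}

\begin{theorem}\label{thm:product}
Let $p$ be a product density and let $\pi_\pm$ be densities with $\pi_+\pi_-=0$.
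If $q_\pm\in\cp_K$ satisfy~\eqref{eq:hyp}, then there is a coordinate rule with
$$
\mathrm{cost}\le C\epsilon^{-5/2}\log^3(K/\epsilon)
\quad\text{and}\quad\err\le C(r\epsilon)^{1/4}.
$$
\end{theorem}
\begin{proof}
Given any history, $p$ and all of the components are still products. For an
unread coordinate $i$, let $P_i$ be its current distribution under $p$, and let
$\ell_{ji}$ be the density with respect to $P_i$ of its current distribution
under component $j$. Draw $J$ and $J'$ independently from the posteriors for
$q_+$ and $q_-$, and put
$$
a_i(z)=\e\bigl((\sqrt{\ell_{Ji}(z)}-1)^2+(\sqrt{\ell_{J'i}(z)}-1)^2\bigr),
\qquad B_i=\{z\mid a_i(z)>a_0\}.
$$
Take $a_0=(\epsilon/k)^2$ and $\xi=\epsilon\sqrt{a_0}/d$. If the history is
undecided and $\int_{B_i}a_i\rd P_i>\xi$ for some $i$, then the rule probes the
first such $i$ with the set $B_i$. Otherwise it stops.

Every probe has
$$
I_t^++I_t^-\ge\int_{B_i}a_i\rd P_i\ge\max\bigl(\xi,\,a_0P_i(B_i)\bigr).
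$$
By Proposition~\ref{prop:budget} the expected number of probes is finite. A probe
reads its coordinate with probability $P_i(B_i)$, so the cost is at most
$4k/(\eta a_0)=4k^3\epsilon^{-5/2}$.

It remains to prove~\eqref{eq:goal} for $\psi=1_{\pi_+>0}$. Fix an undecided $T$.
Let $N_j$ apply $N_{\ell_{ji}}$ independently to each unread coordinate. Then
$N_+=\e(N_J)$ and $N_-=\e(N_{J'})$ take $p^T$ to $q_\pm^T$. Given $J$ and $J'$,
both $p^TN_JN_{J'}$ and $p^TN_{J'}N_J$ are products, and we apply
Proposition~\ref{prop:onecoord} to each factor with $B=B_i$.

Since $u\le2v+v^2$, both $\e(u)$ and $\e(u')$ are at most $3\sqrt{a_0}$ outside
$B_i$. On $B_i$, $\e(u+u')\le5a_i/\sqrt{a_0}$, and this has integral at most
$5\xi/\sqrt{a_0}$ because the rule has stopped. If $j$ is not flagged, then
\eqref{eq:affinity} gives $\prod_i(1-h_{ji}/2)\ge e^{-k/2}$, and so
$\sum_i\int W_{ji}\rd P_i\le2k$. By subadditivity and the independence of $J$
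and $J'$,
$$
\e\bigl(1_{\text{neither flagged}}\,H^2(p^TN_JN_{J'},\,p^TN_{J'}N_J)\bigr)
\le Ck\sqrt{a_0}+Cd\xi/\sqrt{a_0}\le C\eta^2.
$$
Total variation is at most $H$, and~\eqref{eq:goal} follows.
\end{proof}

For EE-SNIS with product $p$, Theorem~\ref{thm:product} applies whenever
$4\rv\le\epsilon\le1/r$. It also applies to the other positivised estimates in
\cite{owen:zhou:2000} and \cite{rain:etal:2020}, on taking
$\pi_\pm\propto(f-g)_\pm p$ for a centering function $g$ with both parts nonzero.
The density $p$ enters only through $r$ and the cost. For a target that is not a
product, we may let $p$ be any product reference density with $r<\infty$.

\subsection{Mixtures of Gaussians}

\begin{theorem}\label{thm:gauss}
Let $p=\dnorm(0,I_d)$, let $f$ be Lipschitz with constant $\kappa\tau$, and let
$\pi_\pm$ be given by~\eqref{eq:targets}. If $q_\pm\in\cg_K$
satisfy~\eqref{eq:hyp}, then there is a linear rule with
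$$
\mathrm{cost}\le C\kappa^2\epsilon^{-8}\log^7(K/\epsilon)
\quad\text{and}\quad\err\le C(r\epsilon)^{1/4}.
$$
\end{theorem}
\begin{proof}
Let $\psi$ be $1/2+(f-\mu_0)/(2\epsilon\tau)$ clipped to $[0,1]$. It has
Lipschitz constant $\kappa/(2\epsilon)$. Both $\pi_-(\psi)$ and $\pi_+(1-\psi)$
are at most $2\epsilon$, by~\eqref{eq:targets}.

Given a history, we work on the subspace orthogonal to the measured directions.
There $p$ is standard Gaussian and component $j$ is some
$\dnorm(m_j,\Sigma_j)$. If $\Sigma$ has eigenvalues $\zeta_i$, then the affinity of
$\dnorm(m,\Sigma)$ and $\dnorm(0,I)$ is
\begin{align}\label{eq:gaussaff}
\exp\Bigl(-\frac14m^\tran(I+\Sigma)^{-1}m
-\frac12\sum_i\log\frac{1+\zeta_i}{2\sqrt{\zeta_i}}\Bigr).
\end{align}
Define $\Phi(\Sigma)=\sum_i(\zeta_i-1-\log\zeta_i)\ge0$ and $\Gamma=8k/\epsilon$.

Call $j$ \emph{regular} if it is not distant before the first step. For such $j$
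and any unit vector $u$, splitting the space at $|u^\tran\bsx|=\sqrt{2k}$ gives
$$
\eta<\sqrt{2k/u^\tran\Sigma_ju}+KMe^{-k}.
$$
The last term is $\eta^2\le\eta/2$, so $\|\Sigma_j\|\le\Gamma$. For
$0<\zeta\le\Gamma$ we have
$\zeta-1-\log\zeta\le C\Gamma\log((1+\zeta)/(2\sqrt\zeta))$. Then
\eqref{eq:affinity} and~\eqref{eq:gaussaff} give $\Phi(\Sigma_j)\le C\Gamma k$.

Measuring $u^\tran\bsx$ replaces $\Sigma$ by a Schur complement, which does not
increase its norm. With $s=u^\tran\Sigma u\le\Gamma$, it lowers $\Phi$ by
\begin{align}\label{eq:drop}
s-1-\log s+\frac{|\Sigma u-su|^2}{s}\ge\frac{|(\Sigma-I)u|^2}{2\Gamma}.
\end{align}
Thus both bounds on a regular component hold at all times.

From an undecided history, the rule measures a direction $u$ for which
$$
H^2\bigl(\dnorm(u^\tran m_J,u^\tran\Sigma_Ju),\dnorm(0,1)\bigr)
+1_{J\text{ regular}}\,|(\Sigma_J-I)u|^2
$$
has posterior mean above $a_0=(\eta\epsilon/(\kappa\Gamma k))^2$ under $\Pr_+$ or
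$\Pr_-$. It stops if there is no such direction. Sum these posterior means over
all steps and both signs. The first terms have expected total at most $4k/\eta$
under $p$, by Proposition~\ref{prop:budget}. By~\eqref{eq:drop}, the second terms
for each sign have expected total at most $C\Gamma^2k$ under $\Pr_\pm$, and hence
at most $C\Gamma^2k/\eta$ under $p$. So the cost is at most
$C\Gamma^2k/(\eta a_0)\le C\kappa^2k^7\epsilon^{-8}$.

Fix an undecided $T$ and an unflagged $j$. From~\eqref{eq:affinity}
and~\eqref{eq:gaussaff}, $|m_j|^2\le4\Gamma k$. The one-dimensional case
of~\eqref{eq:gaussaff} then shows that the Hellinger term above is at least
$(u^\tran m_j)^2/(4\Gamma k)$. The matrix $A_j=\Sigma_j^{1/2}-I$ satisfies
$A_j^2\preceq(\Sigma_j-I)^2$ and $\tr(A_j^2)\le\Phi(\Sigma_j)$. Let $G_\pm$ be the
posterior mean of $1_{J\text{ unflagged}}(A_J^2+m_Jm_J^\tran)$ under $\Pr_\pm$.
Because the rule has stopped,
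$$
\|G_\pm\|\le4\Gamma ka_0\quad\text{and}\quad\tr(G_\pm)\le C\Gamma k.
$$

Let $N_\pm$ apply the map $\bsz\mapsto\bsz+A_J\bsz+m_J$, with $J$ drawn from the
posterior for $q_\pm$. For independent labels $J$ and $J'$, the two orders of
composition differ by
$$
(A_{J'}A_J-A_JA_{J'})\bsz+A_{J'}m_J-A_Jm_{J'}.
$$
For standard Gaussian $\bsz$, the mean of its squared length over the event that
neither label is flagged is at most $4\tr(G_+G_-)\le C\Gamma^2k^2a_0$. That event
therefore contributes at most $C\kappa\Gamma k\sqrt{a_0}/\epsilon=C\eta$ to $e(T)$,
which proves~\eqref{eq:goal}.
\end{proof}

\subsection{Probabilities of events}

For $f=1_A$ the sign determines the integrand, and
Theorem~\ref{thm:product} has a converse.

\begin{proposition}\label{prop:converse}
Let $p$ be a product density in which each coordinate takes at most $b$ values,
and let $f=1_A$ with $1/4\le p(A)\le3/4$. Suppose that a coordinate rule has cost
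at most $s>0$ and error at most $\delta\le1/16$. Then $\rv\le C\sqrt\delta$ for some
$q_\pm\in\cp_K$ with $K\le(db+1)^{\lceil s/\delta\rceil}+1$.
\end{proposition}
\begin{proof}
Halt the rule, with an arbitrary guess, if it reads $\lceil s/\delta\rceil$
coordinates. This has probability at most $\delta$. The ordered list of pairs
$(i,x_i)$ that were read determines the whole history. So there are at most
$(db+1)^{\lceil s/\delta\rceil}$ final histories, and each corresponds to a box.
Let $\hat A$ be the union of the boxes with guess $+$. Then
$p(A\triangle\hat A)\le2\delta$, and
$q_+=(1-\sqrt\delta)p(\cdot\mid\hat A)+\sqrt\delta\,p$ belongs to $\cp_K$. It has
$$
1+\chi_+^2\le\frac{p(\hat A)}{(1-\sqrt\delta)p(A)}+\frac{2\sqrt\delta}{p(A)^2}
\le1+C\sqrt\delta.
$$
We construct $q_-$ from the complement of $\hat A$.
\end{proof}

Consider a sequence of such events with $b$ fixed and $d\to\infty$. By
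Theorem~\ref{thm:product} and Proposition~\ref{prop:converse}, every fixed
positive level of $\rv$ can be reached with $\log K$ polynomial in $\log d$ if and
only if every fixed positive error can be reached at a cost polynomial in $\log d$.

The next corollary gives a simple test. The influence of a bit on $A$ is the
probability that flipping it changes $1_A$.

\begin{corollary}
Let $p$ be uniform on $\{0,1\}^d$ and let $f=1_A$ with $p(A)=1/2$. Suppose that
every bit has influence at most $\iota$. If $q_\pm\in\cp_K$ and
$\log(2K)\le c\,\iota^{-1/3}$, then $\rv\ge c$.
\end{corollary}
\begin{proof}
Here $r=4$. If $\rv$ is below a small absolute constant, then
Theorem~\ref{thm:product} gives a decision tree with $\err\le1/2$ that inspects at
most $C\log^3(2K)$ bits on average. Its guess, coded as $\pm1$, has covariance
$1-\err\ge1/2$ with $2f-1$. By the two-function inequality of
\cite{odon:etal:2005}, that covariance is at most the sum over bits of the
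probability of inspecting the bit times its influence on $A$. Hence
$1/2\le C\iota\log^3(2K)$.
\end{proof}

\section{The variance floor for sums}\label{sec:sums}

For sums we can find the constants. We consider two settings, each with a
standardized statistic $S$, a family of samplers and a function $D(R)$.
\begin{itemize}
\item[(A)] The $x_i$ are IID under $p$, and $S=d^{-1/2}\sum_iy(x_i)$, where
$Y=y(x_1)$ has a fixed distribution with mean $0$ and variance $1$. The family is
$\cp_K$. The function $D(R)$ is Shannon's distortion-rate function: the infimum of
$\e((Y-\hat Y)^2)$ over joint distributions whose mutual information is at most $R$.
\item[(B)] The density is $p=\dnorm(0,I_d)$, and $S=(|\bsx|^2-d)/\sqrt{2d}$. The
family is $\cg_K$, and $D(R)=e^{-4R}$.
\end{itemize}
In both settings $D(0)=1$. In (A) with Gaussian $Y$, $D(R)=e^{-2R}$.

The ideal sampler is $\pi\propto g(S)p$. We assume that $g\ge0$ has at most linear
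growth and finitely many discontinuities, and is not zero almost everywhere.
EE-SNIS for $f=S$ uses $g(z)=z_\pm$. A tail probability uses $g(z)=1_{z>t}$.

\subsection{A one-dimensional problem}

Let $\varphi_v$ be the $\dnorm(0,v)$ density, $\varphi=\varphi_1$, and
$\pi_g=g\varphi/\int g\varphi$. For $0<v\le1$ define
$$
V_g(v)=\inf_\nu\chi^2(\pi_g,\,\nu*\varphi_v),
$$
where $\nu$ ranges over probability distributions on $\real$. Put $V_g(0)=0$. We
write $V_+$ for the case $g(z)=z_+$. By symmetry, $g(z)=z_-$ gives the same
function.

\begin{proposition}\label{prop:oned}
If $g$ is log-concave, then a point mass $\nu$ attains $V_g(1)$. In particular,
$$
V_+(1)=\min_\theta\sqrt{2\pi}\,e^{\theta^2/2}\int_0^\infty z^2e^{-\theta z-z^2/2}\rd z-1
\approx0.265,
$$
at $\theta\approx1.16$. Also $V_+(v)\ge cv$ for $0\le v\le1$.
\end{proposition}
\begin{proof}
Let $\theta_*$ minimize $F(\theta)=\int\pi_g(z)^2/\varphi(z-\theta)\rd z$, and put
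$Q_*(z)=\varphi(z-\theta_*)$. The equation $F'(\theta_*)=0$ says that the density
$\pi_g^2/(Q_*F(\theta_*))$ has mean $\theta_*$. This density is $\varphi$ times a
log-concave function, so its centered moment generating function at $t$ is at
most $e^{t^2/2}$ \citep[Chapter 5]{bakr:etal:2014}. Equivalently,
$\int\pi_g(z)^2\varphi(z-\theta)Q_*(z)^{-2}\rd z\le F(\theta_*)$ for all $\theta$.
For $Q=\nu*\varphi$, the inequality $1/Q\ge2/Q_*-Q/Q_*^2$ now gives
$\int\pi_g^2/Q\ge F(\theta_*)$.

For the last claim, $\pi_g(z)=z_+e^{-z^2/2}$. Let $Q=\nu*\varphi_v$ and
$\chi^2=\chi^2(\pi_g,Q)$, and put $w=1_{[0,\sqrt v]}-\frac161_{(\sqrt v,2\sqrt v]}$.
Then $\pi_g(w)\ge v/7$. Under $\dnorm(t\sqrt v,v)$, the mean of $w$ is negative
when $t$ exceeds an absolute constant. For all smaller $t$ it is at most $C$ times
the probability of $(-\infty,0)$. Hence $Q(w)\le CQ((-\infty,0))\le C\chi^2$. As
in~\eqref{eq:transfer}, $Q(w^2)\le4v+4\chi^2$. By the Cauchy--Schwarz inequality,
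$$
v/7\le C\chi^2+\sqrt{\chi^2(4v+4\chi^2)},
$$
which forces $\chi^2\ge cv$.
\end{proof}

\subsection{Variance against the number of components}

\begin{theorem}\label{thm:rate}
In setting (A) or (B), let $d^{-1}\log K_d\to R\in[0,\infty)$. Let $\chi^2_d$ be
the infimum of $\chi^2(\pi,q)$ over the family with $K_d$ components. Then
$$
\liminf_{d\to\infty}\chi^2_d\ge V_g(D(R)).
$$
If also $K_d\to\infty$, then $\chi_d^2\to V_g(D(R))$ in each of these cases:
setting (B); setting (A) with $R=0$; and setting (A) with
$y(x_1)=x_1\sim\dnorm(0,1)$. When $R=0$ and $g$ is log-concave, $K_d\ge2$ is enough
for this limit.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $0<v<D(R)$ and a sequence of samplers $q$. We will find sets
$G$ with $p(G)\to1$ and subprobability measures $\nu_d$ such that
\begin{align}\label{eq:smooth}
\int_G\psi(S)\,q\le(\nu_d*\varphi_v)(\psi)+o(1)
\end{align}
for every continuous $\psi\ge0$ with compact support.

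To see that this is enough, pass to a subsequence along which $\chi^2(\pi,q)$ tends
to its lower limit and $\nu_d\to\nu$ vaguely. Integrate
$\pi^2/q\ge2\psi(S)\pi-\psi(S)^2q$ over $G$. By the central limit theorem
and~\eqref{eq:smooth}, the limit of $\int\pi^2/q$ is at least
$2\pi_g(\psi)-(\nu*\varphi_v)(\psi^2)$. The supremum over $\psi$ is
$\int\pi_g^2/(\nu*\varphi_v)\ge1+V_g(v)$. Finally let $v\uparrow D(R)$. The function
$V_g$ is lower semicontinuous, by vague compactness and Fatou's lemma.

In setting (A), choose $b_d\to0$ so that the box
$G_0=\{\max_i|y(x_i)|\le b_d\sqrt d\}$ has $p(G_0)\to1$. The restriction of $q$ to
$G_0$ is a mixture of products supported on $G_0$, with total weight at most one.
Let $v_j$ be the variance of $S$ and $c_{ji}$ the mean of $y(x_i)$ under the $j$th
of these. If $v_j\ge v$, then by the Berry--Esseen theorem $S$ is uniformly close
in Kolmogorov distance to a Gaussian of variance $v_j$. That Gaussian is a location
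mixture of $\varphi_v$, and these components define $\nu_d$.

If $v_j<v$, then $\Delta_j=d^{-1}\sum_i(y(x_i)-c_{ji})^2$ has mean below $v$ and
variance at most $4b_d^2v$ under component $j$. Fix $v'\in(v,D(R))$. All such
components put mass $1-o(1)$ on $E=\{\min_j\Delta_j\le v'\}$. So $G=G_0\setminus E$
satisfies~\eqref{eq:smooth}, and it remains to show that $p(E)\to0$.

That statement is the strong converse for lossy source coding \citep{kief:1991}.
Here is a change of measure proof, in the manner of \cite{tyag:wata:2020}. Suppose
that $p(E)\ge c_0>0$ along a subsequence. Draw $\bsx$ from $p(\cdot\mid E)$, let $J$
minimize $\Delta_j$, and pick $i$ uniformly at random. Put $Y_d=y(x_i)$ and
$\hat Y_d=c_{Ji}$, so that $\e((Y_d-\hat Y_d)^2)\le v'$. Write $\mathcal L$ for a
distribution. Superadditivity and convexity of $\kl$ give
\begin{align*}
\kl\bigl(\mathcal L(Y_d)\,\|\,\mathcal L(Y)\bigr)&\le d^{-1}\log(1/c_0),\\
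\kl\bigl(\mathcal L(Y_d,\hat Y_d)\,\|\,\mathcal L(Y)\otimes\mathcal L(\hat Y_d)\bigr)
&\le d^{-1}\log(K_d/c_0).
\end{align*}
The pairs are tight. By lower semicontinuity, a weak limit has first marginal
$\mathcal L(Y)$, mutual information at most $R$, and distortion at most $v'<D(R)$.
This contradicts the definition of $D$.

In setting (B), fix a small $\gamma>0$ and let
$G_0=\{\bigl||\bsx|^2-d\bigr|\le\gamma d\}$. Write a given component in its own
principal axes, with means $m_i$ and variances $\zeta_i$. Let $U$ be the set of $i$
with $\max(m_i^2,\zeta_i)\le64/\gamma$. There are three kinds of component.

First suppose that $|U|<(1-\gamma)d$. Each $i\notin U$ has $x_i^2\ge16/\gamma$ with
probability at least $1/2$, so the component puts mass $o(1)$ on $G_0$, uniformly.

Next suppose that $\sum_{i\in U}\zeta_i^2\ge vd$. Then
$\sum_{i\in U}x_i^2/\sqrt{2d}$ is uniformly close to a Gaussian of variance at least
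$v$, by Berry--Esseen, and the rest of $S$ is independent of it. These components
define $\nu_d$.

Any other component has
$\prod_{i\in U}\zeta_i\le(v/(1-\gamma))^{(1-\gamma)d/2}$, and it puts mass $1-o(1)$ on
$E_j=\{\sum_{i\in U}(x_i-m_i)^2/\zeta_i\le(1+\gamma)d\}$. Let $\tilde q$ agree with
it on the axes in $U$ and be $\dnorm(0,1/\gamma)$ on the other axes. On
$E_j\cap G_0$,
$$
\frac1d\log\frac{\tilde q}{p}\ge\frac{1-\gamma}4\log\frac{1-\gamma}{v}
-2\gamma-\frac\gamma2\log\frac1\gamma.
$$
Because $v<e^{-4R}$, the right side is some $R'>R$ when $\gamma$ is small. Therefore
$p(E_j\cap G_0)\le e^{-R'd}$, and we can take $G=G_0\setminus\bigcup_jE_j$.

\emph{Upper bound.} Let $v=D(R)$ and $0<\delta<1$. The quantity
\begin{align}\label{eq:defensive}
\int\frac{\pi_g^2}{(1-\delta)\,\nu*\varphi_v+\delta\varphi}
\end{align}
is at most $(1-\delta)^{-1}\int\pi_g^2/(\nu*\varphi_v)$. By dominated convergence it
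is continuous in $v$ and weakly continuous in $\nu$. So we may take $\nu$ to have
finite support, and when $R>0$ we may take $v$ slightly above $D(R)$. For each
support point $\theta$ we will find a mixture $q_\theta$ with
\begin{align}\label{eq:lr}
q_\theta/p-\varphi_v(S-\theta)/\varphi(S)\to0\quad\text{in probability under }p.
\end{align}
It will have one component if $R=0$, and $\lceil e^{R'd}\rceil$ components for some
$R'<R$ otherwise. Then $q=(1-\delta)\int q_\theta\,\nu(\mathrm d\theta)+\delta p$ is in
the family for large $d$. Since $q/p\ge\delta$ and $S^2$ is uniformly integrable,
$\int\pi^2/q$ tends to~\eqref{eq:defensive}. Letting $\delta\to0$ completes the proof.
By Proposition~\ref{prop:oned}, one support point is enough when $R=0$ and $g$ is
log-concave.

For $R=0$ in (A), take $q_\theta=p\prod_i(1+\theta y_d(x_i)/\sqrt d)$, where $y_d$ is
$y$ truncated at $\pm d^{1/4}$ and recentered. For $R=0$ in (B), take
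$q_\theta=\dnorm(0,(1+\theta\sqrt{2/d})I)$. In both cases
$\log(q_\theta/p)=\theta S-\theta^2/2+o_p(1)$, which gives~\eqref{eq:lr}.

For $R>0$ we start with a random component $q_\omega$ whose average
$\bar q=\e(q_\omega)$ satisfies~\eqref{eq:lr}. In the Gaussian case of (A), let
$u=(1,\dots,1)^\tran/\sqrt d$ and $q_\omega=\dnorm(\theta u+\omega,vI)$, with
$\omega\sim\dnorm(0,(1-v)(I-uu^\tran))$. Then~\eqref{eq:lr} is an identity for
$\bar q$.

In (B), let $\omega$ be a uniform unit vector and $a^2=(1-\sqrt v)d+\theta\sqrt{2d}$.
Let $q_\omega$ have mean $a\omega$, variance $1/d$ along $\omega$, and variance
$\sqrt v$ in the other directions. By the local limit theorem for chi-squared
variables, the density of $S$ converges in $L^1$ to $\varphi_v(\cdot-\theta)$ under
$\bar q$, and to $\varphi$ under $p$. Both $\bar q$ and $p$ are spherically symmetric,
so~\eqref{eq:lr} follows.

For $\bsx\sim q_\omega$, the quantity $d^{-1}\log(q_\omega(\bsx)/p(\bsx))$ converges in
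probability to $R_0=-\frac12\log v$ in (A) and to $R_0=-\frac14\log v$ in (B). In both
cases $R_0<R$. Choose $R_0<R''<R'<R$ and let $q_\theta$ be the average of
$\lceil e^{R'd}\rceil$ independent copies of $q_\omega$. Truncating $q_\omega/p$ at
$e^{R''d}$ and bounding the variance of the truncated average gives
$$
\e\int|q_\theta-\bar q|\le2\Pr\bigl(q_\omega(\bsx)/p(\bsx)>e^{R''d}\bigr)
+e^{(R''-R')d/2}\to0.
$$
So some realization satisfies~\eqref{eq:lr}. This last step is the soft covering
argument of \cite{wyne:1975}.
\end{proof}

Applying Theorem~\ref{thm:rate} to $g(z)=z_\pm$ gives the floor for EE-SNIS.

\begin{corollary}\label{cor:floor}
In setting (A) or (B), let $f$ be a nonconstant affine function of $S$, and let
$d^{-1}\log K_d\to R<\infty$. The best relative variance $\rv_d$ in the family
satisfies
$$
\liminf_{d\to\infty}\rv_d\ge V_+(D(R))\ge cD(R).
$$
If $R=0$ and $K_d\ge2$, then $\rv_d\to V_+(1)\approx0.265$.
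\end{corollary}

Thus a subexponential number of components does no better than one tilt and a
defensive copy of $p$. The same is true for tail probabilities of $S$ at a fixed
threshold, because $1_{z>t}$ is log-concave.

Further progress is very expensive. In setting (B), holding $\rv_d$ below a fixed
$\epsilon$ requires $K_d\ge(c/\epsilon)^{d/4}$ for large $d$. In setting (A), suppose
that $Y$ has a density with finite entropy. Shannon's lower bound gives
$D(R)\ge c_Ye^{-2R}$ for a constant $c_Y>0$ \citep[Chapter 10]{cove:thom:2006}, and
then $K_d\ge(cc_Y/\epsilon)^{d/2}$ is required.

\section{Other estimates and related work}\label{sec:references}

The methods DPIS \citep{lamb:etal:2018}, AMCI \citep{goli:wood:rain:2019} and TABI
\citep{rain:etal:2020} agree when $f\ge0$. They use one sampler $q_1$ for the numerator
and another $q_2$ for the denominator. With the best sample split, their asymptotic
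variance is $\mu_0^2\bigl(\chi(fp/\mu_0,q_1)+\chi(p,q_2)\bigr)^2$. Their two targets
overlap, so the obstruction in Section~\ref{sec:rules} does not arise.

Let $f$ be a sum of nonnegative terms in setting (A). Then $fp/\mu_0$ is a mixture of
$d$ products and $p$ is one product, so these methods have zero variance with $d+1$
components. Table~\ref{tab:compare} shows the comparison.

\begin{table}
\centering
\begin{tabular}{lll}
\toprule
Method & Samplers allowed & Limit of variance$/\tau^2$\\
\midrule
Plain Monte Carlo & $p$ & $1.571$\\
SNIS & any density & $1$\\
EE-SNIS & $2$ products each & $0.265$\\
EE-SNIS & $e^{o(d)}$ products each & $0.265$\\
EE-SNIS & $e^{Rd}$ products each & at least $V_+(D(R))$\\
DPIS/AMCI/TABI & $d+1$ products in all & $0$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}
Best asymptotic variance, relative to the SNIS floor, for a sum of $d$ nonnegative
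IID terms with finite positive variance, as $d\to\infty$.}
\end{table}

The contrast remains with Gaussian components. For $f(\bsx)=|\bsx|^2$ in setting (B),
take $q_1=\dnorm(0,(1+2/d)I)$ and $q_2=p$. Then
$$
\chi^2(fp/\mu_0,q_1)=\Bigl(\frac{d+2}d\Bigr)^{d/2+1}\Bigl(\frac{d+2}{d+4}\Bigr)^{d/2+2}-1
\sim\frac2{d^2},
$$
so the variance tends to $2$. By Corollary~\ref{cor:floor}, the best EE-SNIS variance
with $e^{o(d)}$ Gaussians is about $0.337d$.

The comparison can also go the other way. Add a coordinate $x_0$ that takes the values
$-1,0,1$ with probabilities $1/4,1/2,1/4$, and let $f=1+x_0$. Given $x_0\ne0$, let
$\bsx$ be standard Gaussian. Given $x_0=0$, weight that Gaussian density by
$(\sum_ix_i)_+$. Both EE-SNIS targets are products, so two components each make $\rv$
arbitrarily small. Now let $q_2$ be a mixture of $e^{o(d)}$ products with mass $a$ on
$\{x_0=0\}$. Theorem~\ref{thm:rate} gives
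$$
1+\chi^2(p,q_2)\ge\frac1{4(1-a)}+\frac{1+V_+(1)-o(1)}{4a}\ge1.12
$$
for large $d$. Here EE-SNIS wins because the hard part of $p$ lies where $f=\mu_0$.

The closest earlier results to Theorem~\ref{thm:product} are in query complexity.
\cite{smyt:2002} and \cite{hars:etal:2016} show, under product distributions, that
approximate covers of an event and its complement by subcubes that fix few coordinates
can be turned into shallow decision trees. Importance samplers need not be of that form.
A tilt of size $d^{-1/2}$ in every bit has bounded divergence from $p$, but writing it
as a mixture of subcubes fixes on the order of $\sqrt d$ coordinates.
Proposition~\ref{prop:commute} is what allows such components without any dependence
on $d$.

Several other ingredients are borrowed. That decision trees yield mixtures of products,
as in Proposition~\ref{prop:converse}, was used by \cite{feld:etal:2008}. Free failed
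probes are in the spirit of the pseudo-juntas of \cite{hata:2012}. Bounding the number of
conditioning steps by an entropy is familiar from correlation rounding
\citep{ragh:tan:2012}.

There are also exponential lower bounds on the size of mixtures and sum-product networks
that represent particular distributions \citep{mart:meda:2014,le:2026}.
\cite{elda:2018} and \cite{aust:2019} approximate broad classes of measures by mixtures of
products, but in transportation distances that are too weak to control importance
weights. For tail probabilities of sums, \cite{blan:etal:2009} improve on the exponential
tilt by letting it depend on the running total. Samplers of that kind are not mixtures of
a few products.

\section{Conclusions}\label{sec:conclusions}

EE-SNIS replaces the need to approximate $p$ by the need to keep two samplers on opposite
sides of the set $\{f=\mu_0\}$. For the targets and mixture families studied here, that is
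possible only when a short decision rule can tell the sides apart. For sums, mixtures of
subexponential size reduce the SNIS floor by a factor of about $3.8$ and then stop. This
suggests using positivisation with mixtures when a few coordinates or directions control
the sign, and using overlapping targets or sequential samplers when many do.

Our results concern independent IID samples from the two mixtures. They do not treat
coupled samples, stratification over components, control variates or normalizing flows.
Theorems~\ref{thm:product} and~\ref{thm:gauss} are informative only when $\rv$ is small
compared to $\tau^2/\var_p(f)$, so they say little about very rare events. We do not know
the best powers of $\log K$ in those theorems, or the exact limit in setting (A) for
general $Y$ when $R>0$.

\begin{thebibliography}{99}

\bibitem[Austin(2019)]{aust:2019}
Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces.
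\emph{Annals of Probability}, 47(6):4002--4023.

\bibitem[Bakry et~al.(2014)]{bakr:etal:2014}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov
Diffusion Operators}. Springer.

\bibitem[Blanchet et~al.(2009)]{blan:etal:2009}
Blanchet, J., Leder, K., and Glynn, P. (2009). Efficient simulation of light-tailed sums:
an old-folk song sung to a faster new tune. In \emph{Monte Carlo and Quasi-Monte Carlo
Methods 2008}. Springer.

\bibitem[Bugallo et~al.(2017)]{buga:etal:2017}
Bugallo, M.~F., Elvira, V., Martino, L., Luengo, D., M\'iguez, J., and Djuri\'c, P.~M.
(2017). Adaptive importance sampling: the past, the present, and the future.
\emph{IEEE Signal Processing Magazine}, 34(4):60--79.

\bibitem[Cover and Thomas(2006)]{cove:thom:2006}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}. Wiley,
second edition.

\bibitem[Eldan(2018)]{elda:2018}
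Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities
and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28:1548--1596.

\bibitem[Feldman et~al.(2008)]{feld:etal:2008}
Feldman, J., O'Donnell, R., and Servedio, R.~A. (2008). Learning mixtures of product
distributions over discrete domains. \emph{SIAM Journal on Computing}, 37(5):1536--1564.

\bibitem[Goli\'nski et~al.(2019)]{goli:wood:rain:2019}
Goli\'nski, A., Wood, F., and Rainforth, T. (2019). Amortized Monte Carlo integration.
In \emph{International Conference on Machine Learning}.

\bibitem[Harsha et~al.(2016)]{hars:etal:2016}
Harsha, P., Jain, R., and Radhakrishnan, J. (2016). Partition bound is quadratically tight
for product distributions. In \emph{International Colloquium on Automata, Languages, and
Programming}.

\bibitem[Hatami(2012)]{hata:2012}
Hatami, H. (2012). A structure theorem for Boolean functions with small total influences.
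\emph{Annals of Mathematics}, 176(1):509--533.

\bibitem[Hesterberg(1988)]{hest:1988}
Hesterberg, T.~C. (1988). \emph{Advances in Importance Sampling}. PhD thesis, Stanford
University.

\bibitem[Kieffer(1991)]{kief:1991}
Kieffer, J.~C. (1991). Strong converses in source coding relative to a fidelity criterion.
\emph{IEEE Transactions on Information Theory}, 37(2):257--262.

\bibitem[Lamberti et~al.(2018)]{lamb:etal:2018}
Lamberti, R., Petetin, Y., Septier, F., and Desbouvries, F. (2018). A double proposal
normalized importance sampling estimator. In \emph{IEEE Statistical Signal Processing
Workshop}.

\bibitem[Le(2026)]{le:2026}
Le, A.~T. (2026). Continuous noisy-loop models. arXiv:2611.24213.

\bibitem[Martens and Medabalimi(2014)]{mart:meda:2014}
Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product
networks. arXiv:1411.7717.

\bibitem[O'Donnell et~al.(2005)]{odon:etal:2005}
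O'Donnell, R., Saks, M., Schramm, O., and Servedio, R.~A. (2005). Every decision tree has
an influential variable. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Owen(2025)]{owen:2025}
Owen, A.~B. (2025). Zero variance self-normalized importance sampling via estimating
equations. arXiv preprint, October 2025.

\bibitem[Owen and Zhou(2000)]{owen:zhou:2000}
Owen, A.~B. and Zhou, Y. (2000). Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95(449):135--143.

\bibitem[Raghavendra and Tan(2012)]{ragh:tan:2012}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints
using SDP hierarchies. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Rainforth et~al.(2020)]{rain:etal:2020}
Rainforth, T., Goli\'nski, A., Wood, F., and Zaidi, S. (2020). Target-aware Bayesian
inference: how to beat optimal conventional estimators. \emph{Journal of Machine Learning
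Research}, 21(88):1--54.

\bibitem[Smyth(2002)]{smyt:2002}
Smyth, C. (2002). Reimer's inequality and Tardos' conjecture. In \emph{ACM Symposium on
Theory of Computing}.

\bibitem[Tyagi and Watanabe(2020)]{tyag:wata:2020}
Tyagi, H. and Watanabe, S. (2020). Strong converse using change of measure arguments.
\emph{IEEE Transactions on Information Theory}, 66(2):689--703.

\bibitem[Wyner(1975)]{wyne:1975}
Wyner, A.~D. (1975). The common information of two dependent random variables.
\emph{IEEE Transactions on Information Theory}, 21(2):163--179.

\end{thebibliography}
\end{document}
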